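# Localizable Information Decompositions Cannot Be Non-Negative

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial information decomposition (PID) splits the information that several sources carry about a target into redundant, unique and synergistic atoms. Two demands have accompanied it almost from the start. The atoms should be non-negative, so that they can be read as amounts of information. The decomposition should also be *localizable*: it should be an average of values that belong to single observations and vary differentiably with the distribution. Each demand has been met separately. Whether one measure can meet both has been open since Lizier, Flecker and Williams introduced localizability in 2013.

We prove that no measure can. If the atoms are non-negative for three sources, then two sources with the same joint law with the target have no unique information, however they are coupled to each other. This forces the disputed Assumption (∗) of Bertschinger et al. and rules out differentiability. Three is the exact threshold: we construct a localizable measure that is non-negative for two sources. If the local value may use only the probabilities of the observed outcome, non-negativity fails already for two sources, with no regularity assumption.

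## 1 Introduction

*Partial information decomposition* describes how information about a target $T$ is distributed among sources. It is usually built in two steps [1]. First a redundancy measure $I_\cap$ quantifies what a list of sources shares about $T$. Then Möbius inversion turns the redundancies into atoms. Shannon's theory does not determine the first step, and many measures have been proposed. Williams and Beer [1] and Barrett [2] take a minimum over the sources, Bertschinger et al. [3] optimize over couplings of the sources, and Finn and Lizier [4] and Makkeh et al. [5] average a score of the observed outcome (see Table 1).

**Table 1.** Some redundancy measures for two sources $X,Y$. Here $h(\cdot)=-\log p(\cdot)$, and expectations are over $(t,x,y)\sim p$.

| Name | $I_\cap(T;X,Y)$ |
|---|---|
| $I_{\min}$ [1] | $\sum_t p(t)\min\{I(T{=}t;X),\,I(T{=}t;Y)\}$ |
| MMI [2] | $\min\{I(T;X),\,I(T;Y)\}$ |
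| BROJA [3] | $\max_q\,[I(T;X)-I_q(T;X\mid Y)]$, over $q$ with the given laws of $(T,X)$ and $(T,Y)$ |
| $I_{\pm}$ [4] | $\mathbb E[\min\{h(x),h(y)\}-\min\{h(x\mid t),h(y\mid t)\}]$ |
| $I^{\rm sx}$ [5] | $\mathbb E\log[\,p(t\mid X{=}x\text{ or }Y{=}y)/p(t)\,]$ |

Measures can be sorted along two axes. The first is whether their atoms are non-negative. The second is whether they are localizable. Lizier, Flecker and Williams [6] introduced this requirement in order to identify where and when a distributed system modifies information. They asked for a localizable measure for arbitrarily many sources, and showed that $I_{\min}$ is not one. The same requirement arises when the atoms serve as objectives for gradient-based learning [5].

Table 2 shows that one combination is missing. Ince [7] and Finn and Lizier [4] accepted negative atoms in exchange for local values. Makkeh et al. [5] obtained differentiability as well, and wrote that their goals "suggest that we have to abandon positivity", because local mutual information can be negative. That observation does not decide the question. Mutual information itself has negative local values, yet it is differentiable and non-negative on average.

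**Table 2.** Measures defined for any number of sources.

| | Not localizable | Localizable |
|---|---|---|
| **Some atoms negative** | $I_\pm$ [4] | $I^{\rm sx}$ [5] |
| **All atoms non-negative** | $I_{\min}$ [1], MMI [2] | *empty, by Theorem 3* |

Earlier work has found other obstacles to non-negativity. Rauh et al. [8] showed that it conflicts with the identity axiom of Harder et al. [9]. Matthias et al. [10] showed that it conflicts with the target chain rule together with re-encoding invariance, and Gutknecht [11] that it conflicts with a source chain rule. Liardi et al. [12] survey the implications and incompatibilities among PID axioms, and derive target equality and strong monotonicity from non-negativity. These incompatibility theorems all prescribe a value of redundancy or an equation that it must satisfy. To our knowledge, none excludes a measure on grounds of regularity alone, and none derives Assumption (∗) from non-negativity.

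Our approach comes from the work of Harel, Obolski and Gilad-Bachrach [13] on feature importance. They observe that a global score which averages local scores is linear, and so cannot equal the maximum that other axioms force on it. They also use duplicated features to pin down a score. We apply their first idea to pointwise redundancy. We extend the second from exact duplicates to duplicates *in distribution*, by joining two such sources through a long chain of near-duplicates. This forces a minimum into every non-negative PID, and the minimum cannot be localized.

Section 2 fixes the framework. Section 3 treats pointwise measures, and Section 4 treats duplicates and localizability. Each states the expected properties, presents an inconsistency and discusses it. Complete proofs are in the Appendix.

There are two main contributions. (1) We determine when local values and non-negative atoms can coexist: for two sources but not for three under localizability, and not even for two under the pointwise requirement. (2) We show that in every non-negative PID, redundancy depends only on the separate source–target marginals.

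## 2 Framework

All random variables take finitely many values, and logarithms are natural unless bits are mentioned. We write $i(t;x)=\log[p(t\mid x)/p(t)]$.

A **redundancy measure** assigns a real number $I_\cap(T;X_1,\dots,X_k)$ to every joint law of a target and $k\ge1$ sources, on arbitrary finite alphabets. It is symmetric in the sources and satisfies $I_\cap(T;X)=I(T;X)$. As in [1], it is a function of the joint law of its arguments. In particular, the redundancy of a pair does not depend on which other sources are present.

Given sources $X_1,\dots,X_n$, write $X_A=(X_i)_{i\in A}$ for nonempty $A\subseteq[n]$. Let $\mathcal A$ be the set of nonempty antichains of such subsets, and put
$$E_A=\{\beta\in\mathcal A:\ B\subseteq A\text{ for some }B\in\beta\}.$$
The **atoms** are the point masses of the unique signed measure $\Pi$ on $\mathcal A$ such that
$$I_\cap\big(T;(X_A)_{A\in\alpha}\big)=\Pi\Big(\bigcap_{A\in\alpha}E_A\Big)\qquad\text{for all }\alpha\in\mathcal A. \tag{1}$$
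This is the usual Möbius inversion, since the intersection in (1) is the set of antichains below $\alpha$ in the redundancy lattice. Note that $\Pi(E_A)=I(T;X_A)$, and that $E_A\subseteq E_B$ when $A\subseteq B$.

For two sources, the atoms are the redundancy $R=I_\cap(T;X,Y)$, the unique informations
$$\mathrm{Un}(X\setminus Y)=I(T;X)-R,\qquad \mathrm{Un}(Y\setminus X)=I(T;Y)-R,$$
and the synergy $I(T;(X,Y))-I(T;X)-I(T;Y)+R$.

## 3 The Pointwise–Average relation

Mutual information is the average of $i(t;x)$, which is computed from the probabilities of the outcome that occurred. It is natural to ask the same of redundancy, and to hope that negative values disappear on averaging, as they do for $i(t;x)$.

### 3.1 Expected properties

**Property 1 (Non-negativity).** A measure is *non-negative for $n$ sources* if every atom of every system with at most $n$ sources is non-negative.

The literature calls this *local positivity*, where "local" refers to a node of the lattice. It concerns averaged atoms only. We never restrict the sign of a value attached to a single observation.

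**Property 2 (Pointwise Consistency).** A measure is *pointwise* if there is a function $r:(0,1]^7\to\mathbb R$ such that, for every law $p$ of $(T,X,Y)$,
$$I_\cap(T;X,Y)=\mathbb E\; r\big(p(t),\,p(x),\,p(y),\,p(t,x),\,p(t,y),\,p(x,y),\,p(t,x,y)\big).$$

The function $r$ is arbitrary. Its arguments determine the probability of every Boolean combination of the events $T=t$, $X=x$ and $Y=y$. Both $I_\pm$ and $I^{\rm sx}$ are pointwise.

### 3.2 The pointwise inconsistency

**Theorem 1.** *No pointwise measure is non-negative for two sources. More precisely, there are four distributions with a binary target, and one atom of each, such that for every pointwise measure these four atoms sum to*
$$-\frac1{12}\log\frac{2^8\,5^5}{3^{12}}\approx-0.049\text{ bits}.$$

*Proof sketch.* A pointwise measure is linear in the distribution of the seven probabilities. We take two systems in which $X$ is independent of $T$, and in each we let $X$ reveal $T$ on a third of the observations. The affected observations have the same seven probabilities in both systems, so redundancy rises by the same amount in both. Non-negativity requires a rise of at least $0.224$ bits in the first system and at most $0.175$ bits in the second. The full proof is in Appendix B.1. □

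### 3.3 Discussion of the pointwise–average relation

For two sources, non-negativity says that
$$\max\{0,\ I(T;X)-I(T;X\mid Y)\}\ \le\ R\ \le\ \min\{I(T;X),\ I(T;Y)\}.$$
Each of the four bounds is itself a pointwise average. The obstruction lies in the maximum and the minimum, as it does for the importance score studied in [13]. Consequently, no better choice of local formula can remove the negative atoms of $I_\pm$ and $I^{\rm sx}$.

The remaining possibility is to let the local value consult the whole distribution. The axiom of [6] permits this, and we turn to it next.

## 4 The Source–Duplicate relation

If $X=Y$, neither source has unique information. Two sensors of the same make with independent noise are a harder case. They are related to the target in the same way, but their readings differ, and on a given observation one may be informative while the other is not. Existing measures disagree on whether such sensors have unique information.

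### 4.1 Expected properties

Call $X$ and $Y$ *duplicates in distribution* if they have the same alphabet and $(T,X)$ has the same law as $(T,Y)$. Their coupling given $T$ is arbitrary.

**Property 3 (Duplicate Consistency).** If $X$ and $Y$ are duplicates in distribution, then $\mathrm{Un}(X\setminus Y)=\mathrm{Un}(Y\setminus X)=0$.

We will derive this property rather than assume it.

**Property 4 (Localizability).** For every choice of alphabets there are functions $p\mapsto i_\cap^p(t;x,y)$, differentiable on the set of full-support distributions, such that on this set
$$I_\cap(T;X,Y)=\sum_{t,x,y}p(t,x,y)\,i^p_\cap(t;x,y).$$

This is only part of the axiom in [6], which is recalled in Appendix A. It concerns only pairs of sources, and it asks nothing at the boundary of the simplex.

### 4.2 The localizability inconsistency

Say that $X$ is a *garbling* of $Y$ if there is a stochastic matrix $\kappa$ with $p(x\mid t)=\sum_y\kappa(x\mid y)p(y\mid t)$ whenever $p(t)>0$. No Markov relation among $T,X,Y$ is assumed.

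**Theorem 2.** *Every measure that is non-negative for three sources is Duplicate Consistent. Moreover:*

*(a) If $X$ is a garbling of $Y$, then $I_\cap(T;X,Y)=I(T;X)$.*

*(b) $I_\cap(T;X,Y)$ depends only on the laws of $(T,X)$ and $(T,Y)$. If the measure is non-negative for $k+1$ sources, then $I_\cap(T;X_1,\dots,X_k)$ depends only on the laws of the pairs $(T,X_j)$.*

The proof rests on two lemmas. The first is elementary. Its triangle inequality was proved for the BROJA measure by Rauh et al. [14].

**Lemma 1.** *If a measure is non-negative for three sources, then for all $T,X,Y,Z$,*
$$0\le \mathrm{Un}(X\setminus Y)\le I(T;X\mid Y),\qquad \mathrm{Un}(X\setminus Y)\le \mathrm{Un}(X\setminus Z)+\mathrm{Un}(Z\setminus Y).$$

The second lemma is the main step. It involves only Shannon information.

**Lemma 2 (Chain of near-duplicates).** *Let $X$ and $Y$ be duplicates in distribution, and let $\varepsilon>0$. There are finite random variables $Z_0,\dots,Z_N$, jointly distributed with the given $(T,X,Y)$, such that*
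$$I(T;X\mid Z_0)+\sum_{k=0}^{N-1}I(T;Z_k\mid Z_{k+1})+I(T;Z_N\mid Y)<\varepsilon .$$

*Proof sketch.* Place the symbols at the leaves of a star with arms of length about $\ell$. A particle waits at leaf $X$, leaves at a random time, and travels through the hub to leaf $Y$. Let $Z_k$ be its position at time $k$. Because $X$ and $Y$ are duplicates in distribution, inward and outward traffic balance for every value of $T$. We add rare decoy trajectories that make the traffic at the hub independent of $T$. Given the present position, the previous position then says very little about $T$, and the whole sum is $O(1/\ell)$ for large $N$. Appendices B.2 and B.3 contain the full proofs of both lemmas and of Theorem 2. □

The particle keeps its direction instead of diffusing. We borrow this device from lifted Markov chains [15].

**Theorem 3.** *No measure is both localizable and non-negative for three sources. In fact, if a measure is non-negative for three sources, then $I_\cap(T;X,Y)$ fails to be differentiable at every full-support distribution in which $X$ and $Y$ are duplicates in distribution and $I(T;X)>0$.*

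*Proof sketch.* Let $X$ and $Y$ be copies of a uniform bit $T$, flipped independently with probabilities $a,b\in(0,\frac12)$. One is a garbling of the other, so Theorem 2(a) gives
$$I_\cap(T;X,Y)=\min\{I(T;X),\,I(T;Y)\}.$$
This has a corner along $a=b$, whereas a localizable measure is differentiable there. The general statement is proved in Appendix B.4. □

### 4.3 Discussion of the source–duplicate relation

Three sources cannot be replaced by two in Theorem 3, even if all the other axioms listed in [6] are imposed.

**Theorem 4.** *There is a redundancy measure, defined for any number of sources, that satisfies the Williams–Beer axioms and the identity axiom, is localizable for any number of sources, and is non-negative for two sources.*

The construction is in Appendix C. It is an existence proof, and we attach no operational meaning to it. A smooth decomposition for two sources was proposed earlier by Niu and Quinn [16].

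The conclusion of Theorem 2(b) is Assumption (∗) of Bertschinger et al. [3]. They motivated it by decision theory, and Ince [7] and James et al. [17] argued against it. Theorem 2 shows that anyone who accepts non-negative atoms for three sources has already accepted it for pairs. Part (a) is one direction of the Blackwell property. The other direction does not follow, as MMI shows.

Consider the much-discussed example $T=X\wedge Y$, with $X$ and $Y$ independent uniform bits. Non-negativity for two sources allows any redundancy between $0$ and $I(T;X)\approx0.311$ bits. The independence of the inputs has been taken as a reason to prefer small values. But the inputs are duplicates in distribution. Every measure that is non-negative for three sources must therefore report redundancy $I(T;X)$, no unique information, and half a bit of synergy.

Duplicate Consistency and Theorem 3 use the lattice only through Lemma 1. They therefore apply to any other formalism in which its inequalities hold. They do require exact non-negativity, since small violations could accumulate along the chain. They also require the measure to be defined on arbitrarily large finite source alphabets, although the corner appears already for three bits.

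## 5 Conclusion

We asked whether an information decomposition can have both non-negative atoms and local values. For pointwise values the answer is no, already with two sources. For differentiable values that may depend on the whole distribution, the answer is yes with two sources and no with three. The missing entry of Table 2 cannot be filled.

Applications that need derivatives at every full-support distribution must therefore allow negative atoms. Applications that need non-negative atoms must accept corners, and a redundancy that ignores how the sources are coupled given the target. It remains to determine how small the set of corners can be, and what holds when the source alphabets have a fixed size.

## A Additional Properties

The following properties appear in Theorem 4. None is assumed in Theorems 1–3.

**Property 5 (Monotonicity [1]).** Adding a source does not increase $I_\cap$. It leaves $I_\cap$ unchanged if the new source determines a source already in the list.

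Symmetry, the equation $I_\cap(T;X)=I(T;X)$ and Monotonicity are the Williams–Beer axioms. The original equality clause concerns a collection of sources that contains another, which is a special case of ours.

**Property 6 (Identity [9]).** If $T=(X,Y)$, then $I_\cap(T;X,Y)=I(X;Y)$.

**Property 7 (Localizability for any number of sources [6]).** Property 4 holds for every number $k$ of sources. The local value is symmetric in the sources, equals $i(t;x)$ when $k=1$, and is specified without ambiguity for the given measure.

We read the last clause as requiring a single-valued rule, with no arbitrary breaking of ties.

## B Proofs of the Inconsistencies

### B.1 Theorem 1

Let $\sigma\in\{\pm1\}$, $G\in\{1,2\}$ and $J\in\{1,2,3\}$ be independent and uniform. Let $c$ be one of the matrices
$$P=\begin{pmatrix}1&\frac12&\frac12\\[2pt]1&\frac12&\frac12\end{pmatrix},\qquad Q=\begin{pmatrix}1&1&0\\0&0&0\end{pmatrix}.$$
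In each matrix exactly two entries equal $1$, and every row containing a $1$ has mean $\frac23$. Draw $T\in\{\pm1\}$ with
$$\Pr(T=t\mid\sigma,G,J)=\tfrac12(1+t\sigma c_{GJ}),$$
and define
$$Y=(G,\sigma),\qquad X^0=(G,J),\qquad X^1=\big(G,\,J,\,\sigma\cdot\mathbf 1[c_{GJ}=1]\big).$$
The four distributions are the laws of $(T,X^e,Y)$ for $c\in\{P,Q\}$ and $e\in\{0,1\}$. Denote their redundancies by $R_c^e$.

**The linear relation.** Fix $c$. For either $e$, the pair $(X^e,Y)$ is in bijection with $(\sigma,G,J)$. So the two systems have the same outcomes $(t,\sigma,g,j)$, with the same probabilities.

If $c_{gj}\ne1$, observing $X^e$ amounts to the event $\{G=g,J=j\}$ for both values of $e$. The seven probabilities are then the same in the two systems.

If $c_{gj}=1$, then $t=\sigma$, and
$$p(t)=\tfrac12,\qquad p(y)=\tfrac14,\qquad p(t,y)=\tfrac5{24},\qquad p(t,x)=p(x,y)=p(t,x,y)=\tfrac1{12}.$$
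The remaining probability $p(x)$ is $\frac16$ for $e=0$ and $\frac1{12}$ for $e=1$. These outcomes have total probability $\frac13$. None of these numbers depends on whether $c=P$ or $c=Q$. Property 2 therefore gives
$$R_P^1-R_P^0=R_Q^1-R_Q^0. \tag{2}$$

**The mutual informations.** Let $f(u)=\frac{1+u}2\log(1+u)+\frac{1-u}2\log(1-u)$. Since $T$ is uniform, $I(T;V)=\mathbb E f(\mathbb E[T\mid V])$ for every $V$. For both matrices, $I(T;X^0)=0$. For $c=P$,
$$I(T;X^1)=\tfrac13f(1),\qquad I(T;Y)=f(\tfrac23),\qquad I(T;(X^1,Y))=\tfrac13f(1)+\tfrac23f(\tfrac12).$$
For $c=Q$, we have $I(T;Y)=\frac12f(\frac23)$. This gives the following atoms.

| System $(c,e)$ | Atom | Value |
|---|---|---|
| $(P,0)$ | unique to $X^0$ | $-R_P^0$ |
| $(Q,0)$ | redundancy | $R_Q^0$ |
| $(P,1)$ | synergy | $R_P^1-f(\frac23)+\frac23f(\frac12)$ |
| $(Q,1)$ | unique to $Y$ | $\frac12f(\frac23)-R_Q^1$ |

By (2), their sum is $\frac23f(\frac12)-\frac12f(\frac23)$. We have $f(\frac12)=\frac34\log3-\log2$ and $f(\frac23)=\frac56\log5-\log3$. The sum therefore equals
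$$\log 3-\tfrac23\log2-\tfrac5{12}\log5=-\tfrac1{12}\log\tfrac{800000}{531441}<0.\qquad\square$$

### B.2 Lemmas 1 and 2

**Proof of Lemma 1.** Consider the system $(X_1,X_2,X_3)=(X,Y,Z)$, for which $\Pi\ge0$. By (1),
$$\mathrm{Un}(X_i\setminus X_j)=\Pi(E_{\{i\}}\setminus E_{\{j\}})\ge0 .$$
Both $E_{\{1\}}$ and $E_{\{2\}}$ lie in $E_{\{1,2\}}$, so
$$\mathrm{Un}(X\setminus Y)\le\Pi(E_{\{1,2\}})-\Pi(E_{\{2\}})=I(T;X\mid Y).$$
The triangle inequality follows from
$$E_{\{1\}}\setminus E_{\{2\}}\subseteq(E_{\{1\}}\setminus E_{\{3\}})\cup(E_{\{3\}}\setminus E_{\{2\}}).\qquad\square$$

**Proof of Lemma 2.** Let the common alphabet have $m$ symbols. For each $t$ with $p(t)>0$, write
$$W_t(x)=\Pr(X=x\mid T=t)=\Pr(Y=x\mid T=t).$$
Fix integers $\ell\ge1$ and $N\ge2$.

*Step 1: the tree.* Take a hub $o$. For each symbol $x$, attach a path
$$(x,0),\ (x,1),\ \dots,\ (x,\ell),\ (x,\ell+1)=o .$$
Identify the leaf $(x,0)$ with the symbol $x$. For $0\le j\le\ell$, let $e(x,j)$ be the edge between $(x,j)$ and $(x,j+1)$. The variables $Z_k$ will take values in the vertex set, which has $m(\ell+1)+1$ elements regardless of $N$.

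*Step 2: the trajectories.* Put $L=2\ell+2$. For symbols $x,y$, possibly equal, define a walk indexed by $s\in\mathbb Z$:
$$\rho_{x,y}(s)=\begin{cases}(x,0)&s\le0,\\(x,s)&0\le s\le\ell+1,\\(y,L-s)&\ell+1\le s\le L,\\(y,0)&s\ge L.\end{cases}$$
Given $T=t$ and the values of $X$ and $Y$, consider the following weighted list of trajectories.

- **Travellers.** For each $\tau\in\{1-L,\dots,N-1\}$, include $k\mapsto\rho_{X,Y}(k-\tau)$ with weight $1$.
- **Decoys.** For each symbol $x$ and each $1\le i\le\ell$, take the periodic walk from $(x,i)$ to $o$ and back, without pauses. It has period $2(\ell+1-i)$. Include each of its $2(\ell+1-i)$ time shifts with weight $(1-W_t(x))(2i-1)/\ell^2$.

Since $\sum_x(1-W_t(x))=m-1$, the total weight is
$$C=N+L-1+\frac{2(m-1)}{\ell^2}\sum_{i=1}^\ell(\ell+1-i)(2i-1).$$
It does not depend on $(T,X,Y)$. Also $C\ge N$, and $C-N$ does not depend on $N$. Choose an entry of the list with probability equal to its weight divided by $C$, and let $Z_k$ be its position at time $k$. This leaves the law of $(T,X,Y)$ unchanged.

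*Step 3: the law of consecutive positions.* Fix $0\le k\le N-1$ and condition on $T=t$ only.

As $\tau$ varies, $s=k-\tau$ runs through $\{k-N+1,\dots,k+L-1\}$, which contains $\{0,\dots,L-1\}$. Each of the $L$ moves of the trip therefore occurs between times $k$ and $k+1$ for exactly one $\tau$. The inward move across $e(x,j)$ requires $X=x$, and the outward move requires $Y=x$. Hence travellers give each direction of $e(x,j)$ expected weight $W_t(x)$.

For the other $N-1$ values of $\tau$, the traveller rests at $X$ or at $Y$. Resting at leaf $x$ thus has expected weight $(N-1)W_t(x)$.

For each $i\le j$, exactly one time shift of the decoy $(x,i)$ crosses $e(x,j)$ in a given direction between times $k$ and $k+1$. No other decoy crosses this edge. Since $\sum_{i=1}^j(2i-1)=j^2$, each direction of $e(x,j)$ has total expected weight
$$w_t(x,j)=W_t(x)+(1-W_t(x))\,\frac{j^2}{\ell^2}.$$
We conclude that
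$$\Pr(Z_k=u,\,Z_{k+1}=v\mid T=t)=\begin{cases}w_t(x,j)/C&\text{if }\{u,v\}=e(x,j),\\(N-1)W_t(x)/C&\text{if }u=v=(x,0),\\0&\text{otherwise.}\end{cases} \tag{3}$$

*Step 4: the cost of one step.* For any stochastic kernel $K(u\mid v)$ that does not depend on $t$,
$$I(T;Z_k\mid Z_{k+1})\le\mathbb E\,D\big(P_{Z_k\mid Z_{k+1},T}\,\big\|\,K(\cdot\mid Z_{k+1})\big). \tag{4}$$
Indeed, the right side exceeds the left by $\mathbb E\,D(P_{Z_k\mid Z_{k+1}}\|K(\cdot\mid Z_{k+1}))\ge0$.

At a leaf, let $K$ stay put with probability $(N-1)/N$ and move to the neighbour with probability $1/N$. At every other vertex, let $K$ be uniform on the neighbours. Fix $t$, and consider the vertices $v$ with $\Pr(Z_{k+1}=v\mid T=t)>0$.

If $v$ is a leaf, the divergence in (4) is zero, by (3) and $w_t(x,0)=W_t(x)$. If $v=o$, it is zero because $w_t(x,\ell)=1$ for every $x$.

Now let $v=(x,j)$ with $1\le j\le\ell$. Put $a=w_t(x,j)$, $b=w_t(x,j-1)$ and $\lambda=1-W_t(x)$. Given $T=t$, this vertex has probability $(a+b)/C$, and the previous position has law $(a,b)/(a+b)$ on its two neighbours. Relative entropy is at most the $\chi^2$ divergence, which here equals $(a-b)^2/(a+b)^2$. Moreover,
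$$a-b=\frac{\lambda(2j-1)}{\ell^2},\qquad a+b\ge\frac{\lambda\,(j^2+(j-1)^2)}{\ell^2}\ge\frac{\lambda(2j-1)^2}{2\ell^2}.$$
Thus $(a-b)^2\le 2\lambda(a+b)/\ell^2$, and the vertex contributes at most $2\lambda/(\ell^2C)$.

Summing over $j$ and $x$ and averaging over $t$ gives $I(T;Z_k\mid Z_{k+1})\le2(m-1)/(\ell C)$. Since $C\ge N$,
$$\sum_{k=0}^{N-1}I(T;Z_k\mid Z_{k+1})\le\frac{2(m-1)}{\ell}\qquad\text{for every }N. \tag{5}$$

*Step 5: the two ends.* The $N$ travellers with $\tau\ge0$ have $Z_0=X$. The $N$ travellers with $\tau\le N-L$ have $Z_N=Y$. Hence $\Pr(Z_0\ne X)$ and $\Pr(Z_N\ne Y)$ are both at most $1-N/C$, which tends to zero as $N\to\infty$ with $\ell$ fixed. The alphabets do not depend on $N$, so Fano's inequality gives
$$I(T;X\mid Z_0)+I(T;Z_N\mid Y)\le H(X\mid Z_0)+H(Z_N\mid Y)\longrightarrow0. \tag{6}$$
Choose $\ell$ so that the bound in (5) is below $\varepsilon/2$. Then choose $N$ so that the bound in (6) is below $\varepsilon/2$. □

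### B.3 Theorem 2

**Duplicate Consistency.** Let $X,Y$ be duplicates in distribution, and take the chain from Lemma 2. The value $\mathrm{Un}(V\setminus V')$ depends only on the law of $(T,V,V')$. We may therefore apply the triangle inequality of Lemma 1 repeatedly, using only three sources at a time:
$$0\le\mathrm{Un}(X\setminus Y)\le\mathrm{Un}(X\setminus Z_0)+\sum_{k=0}^{N-1}\mathrm{Un}(Z_k\setminus Z_{k+1})+\mathrm{Un}(Z_N\setminus Y).$$
By Lemma 1, each term is at most the corresponding conditional mutual information. The right side is thus less than $\varepsilon$. As $\varepsilon$ is arbitrary, $\mathrm{Un}(X\setminus Y)=0$. Exchanging $X$ and $Y$ gives $\mathrm{Un}(Y\setminus X)=0$.

**Part (a).** Draw $X'$ from $\kappa(\cdot\mid Y)$, conditionally independently of $(T,X)$ given $Y$. Then $X$ and $X'$ are duplicates in distribution, and $I(T;X'\mid Y)=0$. Hence
$$0\le\mathrm{Un}(X\setminus Y)\le\mathrm{Un}(X\setminus X')+\mathrm{Un}(X'\setminus Y)=0.$$

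**Part (b).** Let $k\ge2$, and assume non-negativity for $k+1$ sources. Take systems $(T,X_1,\dots,X_k)$ and $(T,X_1',\dots,X_k')$ in which $(T,X_j)$ and $(T,X_j')$ have the same law for each $j$. Realize them on one probability space with a common $T$, conditionally independently given $T$.

Consider the $k+1$ sources $X_1,\dots,X_k,X_1'$, and put $F=E_{\{2\}}\cap\dots\cap E_{\{k\}}$. By (1) and $\Pi\ge0$,
$$\begin{aligned}\big|I_\cap(T;X_1,X_2,\dots,X_k)-I_\cap(T;X_1',X_2,\dots,X_k)\big|&=\big|\Pi(E_{\{1\}}\cap F)-\Pi(E_{\{k+1\}}\cap F)\big|\\&\le\mathrm{Un}(X_1\setminus X_1')+\mathrm{Un}(X_1'\setminus X_1)=0.\end{aligned}$$
Replacing $X_2,\dots,X_k$ one at a time in the same way proves the claim. □

### B.4 Theorem 3

Let $p$ have full support, with $X,Y$ duplicates in distribution and $I(T;X)>0$. The two sources have the same local mutual information function $i(\cdot\,;\cdot)$. Since $X$ is not independent of $T$, there are a value $t$ and symbols $x\ne y$ with $i(t;x)\ne i(t;y)$. For small $|s|$, define the full-support distribution
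$$p_s=p+s\,(\delta_{(t,x,y)}-\delta_{(t,x,x)}).$$
The law of $(T,X)$ does not depend on $s$, while
$$\frac{d}{ds}\,I_{p_s}(T;Y)\Big|_{s=0}=i(t;y)-i(t;x)\ne0. \tag{7}$$

Let $R(s)$ be the redundancy under $p_s$, and suppose that $R'(0)$ exists. The functions
$$I_{p_s}(T;X)-R(s)\qquad\text{and}\qquad I_{p_s}(T;Y)-R(s)$$
are non-negative by Lemma 1, and they vanish at $s=0$ by Theorem 2. Both therefore have derivative zero at $s=0$. The first gives $R'(0)=0$. The second, with (7), gives $R'(0)\neq0$. Hence $R$ is not differentiable at $0$.

Such a distribution $p$ exists: take a uniform bit and two copies of it, each flipped independently with probability $\frac14$. Under Property 4, redundancy would be a finite sum of products of differentiable functions, and so would be differentiable at $p$. Thus Property 4 fails. □

## C A Localizable Measure That Is Non-Negative for Two Sources

### C.1 A differentiable choice between bounds

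Let $(l_i)$ and $(u_j)$ be nonempty finite lists of real numbers with $\max_i l_i\le\min_j u_j$. If equality holds, let $\mathrm{mid}(l;u)$ be the common value. Otherwise, let it be the analytic center of the constraints $l_i\le z\le u_j$, that is, the solution $z\in(\max_i l_i,\min_j u_j)$ of
$$\sum_i\frac1{z-l_i}-\sum_j\frac1{u_j-z}=0 .$$
On this interval the left side has negative derivative in $z$ and runs from $+\infty$ to $-\infty$. The solution therefore exists and is unique.

**Lemma 3.** *Suppose the $l_i$ and $u_j$ are differentiable functions on an open subset of an affine space, and $\max_i l_i\le\min_j u_j$ throughout. Then $\mathrm{mid}(l;u)$ is differentiable.*

**Proof.** Where the inequality is strict, apply the implicit function theorem and the chain rule. At any other point $p$, we have $l_i(p)=u_j(p)$ for some $i,j$. The function $u_j-l_i$ has a minimum at $p$, so $l_i$ and $u_j$ have the same derivative there. Since $l_i\le\mathrm{mid}(l;u)\le u_j$ everywhere, $\mathrm{mid}(l;u)$ has that derivative at $p$ too. □

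### C.2 Proof of Theorem 4

For a list $\mathbf X=(X_1,\dots,X_k)$, let $\mathbf X_{-j}$ be the list without $X_j$. We define $V(\mathbf X)=I_\cap(T;X_1,\dots,X_k)$ by induction on the *size* $\sum_j|\mathrm{supp}\,X_j|$.

For $k=1$, put $V(X_1)=I(T;X_1)$. For $k\ge2$, put $V(\mathbf X)=\mathrm{mid}(l;u)$ with the following lists.

The upper list $u$ consists of $V(\mathbf X_{-j})$ for each $j$, together with $I(X_1;X_2)$ if $k=2$.

The lower list $l$ consists of:

1. the number $0$;
2. $V(\mathbf X')$ for each list $\mathbf X'$ obtained by strictly coarsening one source, with one entry for each source and each partition of its support other than the partition into singletons;
3. $V(\mathbf X_{-i})$ for each $i$ such that $X_i$ determines another source in the list;
4. if $k=2$, the co-information $I(T;X_1)-I(T;X_1\mid X_2)$.

Every value of $V$ used here belongs to a list of smaller size.

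**The definition is valid.** We show by induction that $\max l\le\min u$, and that $V$ has the following properties.

- (P1) It is non-negative, and invariant under reordering the sources and relabelling their values.
- (P2) Coarsening a source does not increase it.
- (P3) For $k\ge2$, deleting a source does not decrease it. Deleting a source that determines another leaves it unchanged.
- (P4) For $k=2$, it lies between the co-information and $I(X_1;X_2)$.

For $k=1$, (P1) and (P2) are standard facts about mutual information. For $k\ge2$, all four properties follow from the definition once $\max l\le\min u$ is known. In particular, reordering or relabelling only permutes the entries of the two lists. It remains to compare each kind of lower entry with the upper entries.

1. All upper entries are non-negative.
2. By (P3) and (P2) for smaller lists, $V(\mathbf X')\le V(\mathbf X'_{-j})\le V(\mathbf X_{-j})$. If $k=2$, then (P4) and data processing give $V(\mathbf X')\le I(X_1';X_2')\le I(X_1;X_2)$.
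3. Suppose $X_i$ determines $X_h$, where $h\ne i$. We need $V(\mathbf X_{-i})\le V(\mathbf X_{-j})$, which is trivial for $j=i$. For $j=h$, the list $\mathbf X_{-i}$ arises, up to order, from $\mathbf X_{-h}$ by coarsening $X_i$ to $X_h$, so (P1) and (P2) apply. For any other $j$, (P3) gives $V(\mathbf X_{-i})\le V(\mathbf X_{-i,-j})=V(\mathbf X_{-j})$. If $k=2$, we also have $V(\mathbf X_{-i})=I(T;X_h)\le H(X_h)=I(X_1;X_2)$.
4. Co-information is symmetric in $T,X_1,X_2$. It is therefore at most each of $I(T;X_1)$, $I(T;X_2)$ and $I(X_1;X_2)$.

This completes the induction.

**The axioms.** The Williams–Beer axioms follow from (P1), (P3) and the case $k=1$. For two sources, (P1), (P3) and (P4) give the four inequalities displayed in Section 3.3, so all atoms are non-negative. If $T=(X_1,X_2)$, the co-information equals $I(X_1;X_2)-I(X_1;X_2\mid T)=I(X_1;X_2)$. Then (P4) gives Identity.

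**Localizability.** Consider the laws of $(T,\mathbf X)$ with a given support. They form an open subset of an affine space, and the index sets of $l$ and $u$ are the same for all of them. Shannon quantities are smooth on this set. The law of $T$ together with any of the smaller lists above is a linear image of the original law, and its support is also fixed. By induction and Lemma 3, $V$ is differentiable on this set. This covers full-support distributions, and also lists of overlapping collections of sources drawn from them.

Finally, define
$$i_\cap(t;x_1,\dots,x_k)=V(\mathbf X)+\frac1k\sum_{j=1}^k\big[\,i(t;x_j)-I(T;X_j)\,\big].$$
This rule is single-valued, symmetric and differentiable. Its average is $V(\mathbf X)$, and it equals $i(t;x_1)$ when $k=1$. Property 7 therefore holds. □
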